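# Optimal rates on the orthogonal manifold without retraction or momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The landing algorithm minimizes a function over orthogonal matrices using only matrix products. Ablin and Peyré proved that its best squared gradient norm after $K$ iterations is $O(K^{-1/3})$. This was later improved to $O(K^{-1})$, the rate of Riemannian gradient descent. We show that the same iteration is faster when its step-sizes are chosen differently. If the Hessian of the objective is $\nu$-Hölder for some $\nu\in(0,1]$, an explicit rule gives the rate $O(K^{-(4+4\nu)/(4+3\nu)})$, which is $O(K^{-8/7})$ for a Lipschitz Hessian. The squared distance to the manifold decays with twice this exponent. The bounds have no logarithmic factor and do not depend on the dimension. They hold for every value of the attraction parameter and extend to the Stiefel manifold. For every $\nu$, we prove a matching lower bound on the gradient rate for deterministic first-order methods, with or without retractions.

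## 1 Introduction

Given a smooth function $f$ on $\mathbb R^{n\times p}$ with $n\ge p$, we study the problem

$$\min_{X\in\mathcal S}f(X),\qquad \mathcal S=\{X\in\mathbb R^{n\times p}: X^\top X=I_p\}.\tag{1}$$

The set $\mathcal S$ is the Stiefel manifold, and it is the orthogonal manifold $\mathcal O_p$ when $n=p$. Such constraints arise in principal and independent component analysis and in the training of neural networks. Riemannian methods enforce them at each step with a retraction, which can be the most expensive part of an iteration.

The **landing algorithm** of Ablin and Peyré [1] avoids this cost. It iterates

$$X_{k+1}=X_k-\eta_k\big(\psi(X_k)X_k+\lambda X_k\Delta(X_k)\big),\tag{2}$$

where $\psi(X)=\operatorname{Skew}(\nabla f(X)X^\top)$ is the relative gradient, $\Delta(X)=X^\top X-I_p$, and $\lambda>0$ is fixed. Infeasibility is measured by $\mathcal N(X)=\frac14\|\Delta(X)\|^2$.

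The global convergence theorem of [1] gives $\min_{k\le K}\|\psi(X_k)\|^2=O(K^{-1/3})$. Ablin, Vary, Gao and Absil [2] obtained $O(K^{-1})$ with a constant step-size, and Schechtman et al. [15] proved this rate for general equality constraints. Recent variants add line searches [10, 16] or locally fast second-order steps [18]. To our knowledge, $K^{-1}$ remains the best global rate known for (2).

In this work, we keep iteration (2) and change only the positive numbers $\eta_k$. Each iteration uses one gradient, no function value is needed, and no iterate is discarded. The resulting guarantees for the best iterate are as follows.

| Analysis | Step-sizes | $\Vert\psi\Vert^2$ | $\mathcal N$ |
|---|---|---|---|
| Ablin and Peyré [1] | $k^{-2/3}$ | $K^{-1/3}$ | $K^{-2/3}$ |
| Ablin et al. [2] | constant | $K^{-1}$ | $K^{-1}$ |
| Theorem 7, Lipschitz Hessian | Algorithm 1 | $K^{-8/7}$ | $K^{-16/7}$ |
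| Theorem 7, $\nu$-Hölder Hessian | Algorithm 1 | $K^{-\frac{4+4\nu}{4+3\nu}}$ | $K^{-\frac{8+8\nu}{4+3\nu}}$ |

Theorem 8 shows that our gradient rate is optimal for every $\nu$. Letting $\nu\to0$, it also shows that a Lipschitz gradient alone allows no exponent better than $K^{-1}$.

The closest results concern unconstrained gradient descent with a Lipschitz Hessian. There, He and Jiang [11] reach an $\epsilon$-stationary point in $O(\epsilon^{-7/4})$ gradient evaluations using step-sizes alone. Liu, Zeng and Zhang [13] do so up to a logarithmic factor with clipped Chebyshev steps. Our case $\nu=1$ is the counterpart of these results for the landing algorithm. We go further in two ways.

- The landing field is not a gradient, and a long step moves the iterate away from the manifold. We control this without changing $\lambda$.
- We treat every $\nu\in(0,1]$, using a schedule that contains smaller copies of itself as dampers. For $\nu<1$, we know of no earlier method that attains this rate by step-sizes alone, even without constraints.

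With momentum and without constraints, the same exponents were obtained by Marumo and Takeda [14]. On manifolds, Criscitiello and Boumal [6] accelerate using momentum and retractions. One can also apply Euclidean momentum methods to an exact penalty [17]. None of these methods is the iteration (2). Our lower bound adapts a construction of Zhou [19], which covers the unconstrained case $\nu=1$.

Section 2 sets the assumptions and examines a single landing step. Section 3 describes the step-size rule, its convergence and the lower bound. The main text explains the arguments, and Appendix A contains the full proofs.

**Notation.** We write $\operatorname{Skew}(A)=\frac12(A-A^\top)$ and $\operatorname{Sym}(A)=\frac12(A+A^\top)$. The space of $n\times n$ skew-symmetric matrices is $\operatorname{Skew}_n$. Matrices carry the Frobenius norm, and linear operators on $\operatorname{Skew}_n$ carry the operator norm. For a polynomial $P$, $\|P\|_\infty=\max_{[0,1]}|P|$. The minimum in (1) is $f^*$.

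## 2 Preliminaries

### 2.1 Smoothness near the manifold

Let $\mathcal U=\{X:\|\Delta(X)\|\le\frac12\}$. On this set, $\|X\|_{\rm op}^2\le\frac32$.

**Assumption 1.** The function $f$ is $C^2$ on a neighborhood of $\mathcal U$. There are $M>0$ and $\nu\in(0,1]$ such that, for all $X,X'\in\mathcal U$,

$$\|\nabla f(X)\|\le M,\qquad \|\nabla^2f(X)\|_{\rm op}\le M,\qquad \|\nabla^2f(X)-\nabla^2f(X')\|_{\rm op}\le M\|X-X'\|^\nu .$$

Replacing $(f,\lambda,\eta_k)$ by $(f/L,\lambda/L,L\eta_k)$ does not change the iterates. Taking $L=\max(3M,2\lambda)$, we may and do assume that

$$M\le\tfrac13,\qquad \mu:=2\lambda\le1 .$$

The letter $C$ denotes a constant that depends only on $\mu$ and $\nu$ and may change from line to line. The same convention applies to $O(\cdot)$ in the proofs.

### 2.2 Relative derivatives and one landing step

We use a self-adjoint version of the relative Hessian of [1]. It is the operator $H(X)$ on $\operatorname{Skew}_n$ defined by

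$$\langle B,H(X)A\rangle=\nabla^2f(X)[AX,BX]-\big\langle B,\operatorname{Sym}(\nabla f(X)X^\top)A\big\rangle .$$

On $\mathcal U$ we have $\|\psi(X)\|\le\frac12$ and $\|H(X)\|\le(\frac32+\sqrt{3/2})M\le1$. If $X$ and $X'$ are joined in $\mathcal U$ by a path of length $\rho\le1$, Assumption 1 gives

$$\|H(X)-H(X')\|\le C\rho^\nu.\tag{3}$$

We measure progress with the merit function of [2, 9], without its penalty term:

$$\Phi(X)=f(X)-\tfrac12\langle X^\top\nabla f(X),\Delta(X)\rangle .$$

**Proposition 1 (One step).** *Let $d=\|\Delta(X)\|\le\frac14$ and $z=\|\psi(X)\|+d$. Let $X^+$ be the result of a step (2) of size $\eta>0$, with $\eta z\le\frac1{20}$. Then $[X,X^+]\subset\mathcal U$ and $\|X^+-X\|\le2\eta z$. With a superscript $+$ for quantities evaluated at $X^+$,*

$$\|\Delta^+-(1-\eta\mu)\Delta\|\le\eta\mu d^2+2\eta^2z^2,\tag{4}$$

$$\|\psi^+-(I-\eta H)\psi\|\le C\big(\eta d+(\eta z)^{1+\nu}\big),\tag{5}$$

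$$\Big|\Phi^+-\Phi+\frac\eta2\langle\psi,\psi+\psi^+\rangle\Big|\le C\big((\eta+\eta^2)zd+\eta^2z^3+(\eta z)^{2+\nu}\big).\tag{6}$$

The step-size may be large here, as long as the displacement is small.

### 2.3 Landing with bounded step-sizes

A finer analysis of constant steps cannot improve on the rate of [2].

**Proposition 2 (No acceleration with bounded steps).** *Fix $\lambda,\bar\eta>0$. There is $c>0$ such that, for every $K\ge1$, there are $n=p$ and a linear $f$ with the following properties. It satisfies Assumption 1 with $M=\frac13$, and $|f|\le1$ on $\mathcal O_p$. Every run of (2) from $I_p$ that uses $0<\eta_k\le\bar\eta$ and stays in $\mathcal U$ has $\min_{k\le K}\|\psi(X_k)\|^2\ge c/K$.*

## 3 The landing algorithm with long steps

By (5), a sequence of steps approximately multiplies $\psi$ by $\prod_k(I-\eta_kH)$. We want $O(N)$ steps whose sum is of order $N^2$, and for which this approximation remains accurate.

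**Rounds.** Let $r=\lceil1/\mu\rceil-1$. The *round with letter $s\ge1$* consists of $r+2$ landing steps, of sizes

$$s,\ \underbrace{1,\dots,1}_{r},\ 1/\mu .$$

By (4), the last step cancels $\Delta$ to first order, like a Newton–Schulz iteration. We call the following polynomials *tails*:

$$1,\quad 1-h,\quad\dots,\quad(1-h)^r,\quad(1-h)^r(1-h/\mu).$$

Every tail $D$ satisfies $\|D\|_\infty\le1$. For the last one and $h\ge\mu$, this follows from $|D(h)|\le(r+1)h(1-h)^r\le1$.

**Words.** A *word* is a finite sequence of letters. Fix a power of two $N\ge2$. For an integer $m=N2^{-i}$ with $i\ge1$, let $m_*$ be the largest power of two not exceeding $\max(1,m/i^2)$. For $\phi\in(0,\pi/2)$, let $W(1,\phi)$ be empty, and define by concatenation

$$\boxed{W(2m,\phi)=W'\;\ell\;W_*\;W''}\tag{7}$$

where $\phi'=(\pi-\phi)/2$ and

$$W'=W(m,\phi'),\qquad \ell=\frac1{\sin^2(\phi'/m)},\qquad W_*=W(m_*,\pi/3),\qquad W''=W(m,\phi/2).$$

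We set $W_N=W(N,\pi/3)$. For example, $W_4=(\frac43,4,\frac43,8-4\sqrt3)$.

Without $W_*$, recursion (7) lists Chebyshev-type steps in the reversed Lebedev–Finogenov order [3, 12]. It then has the same shape as the silver schedule [4]. The inserted word $W_*$ damps the errors made during $W'$ before a later long step amplifies them. The factors $1/i^2$ are summable, so all the insertions together increase the length by only a constant factor.

For a word $W$, let $P_W(h)=\prod_{s\in W}(1-sh)$.

**Proposition 3 (Properties of the words).** *Let $W=W(m,\phi)$ with $m\le N$.*

1. *$W$ has fewer than $3m$ letters. They lie in $[1,m^2/2]$ and their sum is at most $2m^2$.*
2. *$\|P_U\|_\infty\le1$ for every prefix $U$ of $W$, and $\|hP_W\|_\infty\le20/m^2$.*
3. *In (7), $\|P_{W'\ell}\|_\infty\le1$ and $\|P_{\ell W''}\|_\infty\le1$.*
4. *$W_N$ contains a letter of size at least $N^2/5$, and $|P_{W_N}(h)|\le(1+N^2h/5)^{-1}$ on $[0,1]$.*

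The algorithm maintains a level $G$, which bounds the gradient norm at the start of each epoch and determines the word to use. Let $\alpha=\nu/(1+\nu)\in(0,\frac12]$.

> **Algorithm 1: Landing with long steps**
>
> **Input:** $X_0\in\mathcal S$ and a threshold $\theta>0$ such that $1/\theta$ is an integer.
>
> Set $G=\|\psi(X_0)\|$. Repeat the following *epoch*.
>
> 1. If $G>\theta$ (*slow epoch*), make $\theta^{-2}$ steps of size $\theta^2/4$. Let $\Gamma$ be the largest value of $\|\psi\|$ at the iterates produced.
> 2. If $G\le\theta$ (*fast epoch*), let $N$ be the power of two with $(\theta/G)^\alpha<N^2\le4(\theta/G)^\alpha$. For each letter $s$ of $W_N$, in order:
>    - perform the round with letter $s$;
>    - let $\Gamma$ be the largest value of $\|\psi\|$ at the $r+2$ iterates produced by this round;
>    - leave the loop if $\Gamma>2G$.
> 3. Replace $G$ by $\max(\Gamma,G/2)$.

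We assume $\psi(X_0)\ne0$, since otherwise $X_0$ is a fixed point of (2). The rule only needs $\|\psi(X)\|$, which can be computed from the $p\times p$ matrices $X^\top X$, $X^\top\nabla f$ and $\nabla f^\top\nabla f$.

We write $\delta=\theta^\nu$. The phrase "$\theta$ small" means that $\theta$ is below a threshold depending only on $\mu$ and $\nu$. The constants $C$ never depend on $\theta$. In a fast epoch, $N\ge2$ and

$$N^2G\le4\theta,\qquad N^4G\le16\theta,\qquad N^{2+2\nu}G^\nu\le16\delta .\tag{8}$$

### 3.1 Orthogonalization property

A long step creates an orthogonality error of order $s^2G^2$. The rest of the round reduces it to the order of the squared gradient norm. Set $C_1=2^{r+6}/\mu$ and $C_0=3C_1^2/\mu^2$.

**Proposition 4 (One round).** *Let $\theta$ be small, $s\ge1$ and $s^2G\le4\theta$. Start the round with letter $s$ at a point $X$ with $\|\psi(X)\|\le2G$ and $\|\Delta(X)\|\le4C_0G^2$.*

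1. *Proposition 1 applies to each step, with $\eta z\le CsG$. The right-hand sides of (5) and (6) are at most $C(sG)^{1+\nu}$ and $C(sG)^{2+\nu}$ respectively.*
2. *Each iterate $X'$ produced satisfies $\|\Delta(X')\|\le G$. With $H=H(X)$ and $D$ the tail formed by the steps taken after the first,*
$$\|\psi(X')-(I-sH)D(H)\psi(X)\|\le C(sG)^{1+\nu}.$$
3. *We have $\Gamma+G\le C_1\theta$, and the last iterate satisfies $\|\Delta\|\le3\mu^{-2}(\Gamma+G)^2$.*

### 3.2 Local stability

The Hessian changes during an epoch and may be indefinite. We show that the gradient nevertheless follows the model with a frozen Hessian, except in directions of significant negative curvature. Let $\gamma=(150(r+2))^{-2}$, and let $\Pi_m(H)$ be the spectral projector of $H$ on $[-\gamma/m^2,\infty)$.

**Proposition 5 (Stability under a Hölder Hessian).** *Let $(s_0,\dots,s_{t-1})$ be a nonempty prefix of $W_N$, and let $R_j(h)=(1-s_jh)D_j(h)$, where each $D_j$ is a tail. Let $H_0,\dots,H_{t-1}$ be self-adjoint operators of norm at most $1$. Let $v_0,\dots,v_t$ be vectors of norm at most $V$. Assume that, for some $\beta>0$ and all $0\le i\le j<t$,*

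$$\|v_{j+1}-R_j(H_j)v_j\|\le\beta Vs_j^{1+\nu},\qquad\|H_j-H_i\|\le\beta(s_i+\dots+s_{j-1})^\nu .$$

*Then*

$$\big\|\Pi_N(H_0)\big(v_t-(R_0\cdots R_{t-1})(H_0)v_0\big)\big\|\le C\beta VN^{2+2\nu}.$$

Up to a constant, the error over a whole word is therefore no larger than the error allowed in its longest step.

The proof is an induction on (7), with the Hessian frozen separately at each scale. When the scale doubles, the inherited error at the end of a word grows by a factor of at most $3.3$, while the allowed error grows by $4^{1+\nu}$. The words $W_*$ extend the bound to the iterates that immediately follow a long step.

### 3.3 Global convergence

Let $\Pi_-(H)$ be the spectral projector of $H$ on $(-\infty,0)$. We call a state $(X,G)$ *unstable* if

$$\|\Pi_-(H(X))\psi(X)\|\ge G/2 .$$

The decrease we aim for in an epoch is $w(G)=\theta^\alpha G^{2-\alpha}$.

**Proposition 6 (One epoch).** *Let $\theta$ be small. Then all iterates lie in $\mathcal U$, and every epoch starts from a state with*

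$$\|\psi(X)\|\le G\le\tfrac12,\qquad\|\Delta(X)\|\le C_0\min(2G,\theta)^2.\tag{9}$$

*Consider an epoch from $(X,G)$ to $(X',G')$, and let $\bar G=\max(G,G')$. Its iterates satisfy $\|\Delta\|\le G$, and*

$$\Phi(X')-\Phi(X)\le C\delta\,w(\bar G).\tag{10}$$

*Moreover, at least one of the following holds:*

- *(a) $G'\le2G$ and $\Phi(X')-\Phi(X)\le-w(G)/150$;*
- *(b) $(X,G)$ is not unstable and $G'=G/2$;*
- *(c) $(X,G)$ is not unstable and $(X',G')$ is unstable;*
- *(d) $G'>2G$ and $(X',G')$ is unstable.*

We can now state the main result.

**Theorem 7 (Global convergence).** *Under Assumption 1, with the normalization of Section 2.1, let*

$$q=\frac{4+3\nu}{2+2\nu}\in\Big[\frac74,2\Big),\qquad \mathcal D=1+f(X_0)-f^*.$$

*There is $\theta_0=\theta_0(\mu,\nu)>0$ such that, for $\theta\le\theta_0$, the iterates of Algorithm 1 satisfy*

$$\sum_{k=0}^\infty\big(\|\psi(X_k)\|+\|\Delta(X_k)\|\big)^q\le C_\theta\,\mathcal D .$$

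*Here $C_\theta$ depends only on $\mu$, $\nu$ and $\theta$. Moreover, for every $K\ge1$ there is $k\le K$ with $f(X_k)\le f(X_0)+1$ and*

$$\|\psi(X_k)\|^2\le\Big(\frac{C_\theta\mathcal D}{K}\Big)^{\frac{4+4\nu}{4+3\nu}},\qquad\mathcal N(X_k)\le\Big(\frac{C_\theta\mathcal D}{K}\Big)^{\frac{8+8\nu}{4+3\nu}}.$$

*One can take for $X_k$ the starting point of the epoch with the lowest level so far.*

In particular, $\psi(X_k)\to0$ and $\mathcal N(X_k)\to0$. For every $\epsilon>0$, at most $C_\theta\mathcal D\epsilon^{-q}$ iterates of the entire run have $\|\psi(X_k)\|>\epsilon$. Neither $\epsilon$ nor $K$ is an input of the algorithm.

The proof uses the potential $\Phi\pm w(G)/2000$, with the minus sign at unstable states. It decreases in all four cases of Proposition 6.

The argument also applies to ordinary gradient descent, for a function that is bounded below and satisfies the bounds of Assumption 1 on the whole space. It suffices to take $\psi=\nabla f$, $H=\nabla^2f$, $\Delta=0$, $\Phi=f$ and $\mu=1$.

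### 3.4 A faster first-order method?

A *deterministic first-order method* queries points of $\mathbb R^{p\times p}$, each of which is a function of the values and gradients of $f$ at the previous ones. This includes methods with retractions, momentum, penalties or line searches.

**Theorem 8 (Lower bound on $\mathcal O_p$).** *For every $\nu\in(0,1]$, there is $c>0$ such that the following holds for every $\epsilon\in(0,c)$ and some $p=p(\epsilon,\nu)$. For every deterministic first-order method, there is a function $f$ satisfying Assumption 1 with $M=\frac13$ and $f(I_p)-f^*\le2\pi$, for which none of the first $c\,\epsilon^{-q}$ queries satisfies both*

$$\|\psi(X)\|\le\epsilon\qquad\text{and}\qquad f(X)\le f(I_p)+1 .$$

Started at $I_p$, Algorithm 1 meets both conditions within $O(\epsilon^{-q})$ iterations. The dimension-free complexity of this task is therefore $\Theta(\epsilon^{-q})$. The second condition excludes stationary points with a much higher value than the starting point, such as the maximizers in our construction.

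**Discussion.** The landing iteration attains the optimal first-order rate for every Hölder exponent of the Hessian, with no change other than its step-sizes. This is a worst-case result, and we report no experiments. The constants are not optimized, and those in our proof grow at least exponentially in $1/\mu$. If $2\lambda\ge3M$ before normalization, then $\mu=1$ and this dependence disappears. The rule needs to know $M$ and $\nu$. We do not address how to remove this requirement, or whether deterministic step-sizes can exploit derivatives of higher order.

## A Proofs

### A.1 Proof of Proposition 1

Let $Z=X^+-X=-\eta(\psi X+\lambda X\Delta)$. Since $\|X\|_{\rm op}^2\le\frac54$, we have $\|Z\|\le\sqrt{5/4}\,\eta z\le0.06$. On the segment $[X,X^+]$, the norm of $\Delta$ is thus at most $\frac14+2\sqrt{5/4}\,\|Z\|+\|Z\|^2<\frac12$.

Since $X^\top\psi X$ is skew-symmetric,

$$\Delta^+-\Delta=-\eta\mu(\Delta+\Delta^2)+Z^\top Z.\tag{11}$$

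This gives (4).

Let $S=\operatorname{Sym}(\nabla fX^\top)$. The derivative of $\psi$ is

$$\mathrm D\psi(X)[Z]=\operatorname{Skew}\big(\nabla^2f[Z]X^\top+\nabla fZ^\top\big).$$

It is bounded and $\nu$-Hölder along the segment. Since $\nabla fX^\top=S+\psi$ and $\psi^2$ is symmetric,

$$\mathrm D\psi(X)[\psi X]=H\psi-\operatorname{Skew}(\psi^2)=H\psi .$$

Hence $\mathrm D\psi(X)[Z]=-\eta H\psi+O(\eta d)$, and Taylor's formula gives (5).

Let $Y=X^\top\nabla f$. We have

$$f^+-f=-\eta\|\psi\|^2-\eta\lambda\langle Y,\Delta\rangle+\tfrac12\nabla^2f[Z,Z]+O\big((\eta z)^{2+\nu}\big).$$

By (11), the second term of $\Phi$ changes by

$$\eta\lambda\langle Y,\Delta+\Delta^2\rangle-\tfrac12\langle Y,Z^\top Z\rangle-\tfrac12\langle Y^+-Y,\Delta^+\rangle .$$

The terms in $\langle Y,\Delta\rangle$ cancel. Also, $\|Y^+-Y\|\le C\eta z$ and $\|\Delta^+\|\le C((1+\eta)d+\eta^2z^2)$. Replacing $Z$ by $-\eta\psi X$ in the two quadratic terms costs $O(\eta^2zd)$. Up to an error bounded by the right-hand side of (6), $\Phi^+-\Phi$ therefore equals

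$$-\eta\|\psi\|^2+\frac{\eta^2}2\Big(\nabla^2f[\psi X,\psi X]-\langle XYX^\top,\psi^\top\psi\rangle\Big).$$

Now

$$XYX^\top=XX^\top(X\nabla f^\top+2\psi)=X\nabla f^\top+O(z),$$

and $\langle X\nabla f^\top,\psi^\top\psi\rangle=\langle\psi,S\psi\rangle$. The bracket is thus $\langle\psi,H\psi\rangle+O(z^3)$. Finally, we use (5) to replace $\eta H\psi$ by $\psi-\psi^+$, which gives (6). ∎

### A.2 Proof of Proposition 2

Let $p$ be the smallest even integer with $p\ge\max(9,\bar\eta^2\lambda^2,3\bar\eta K)$. Choose a skew-symmetric $J$ with $J^2=-I_p$, and let $f(X)=-\langle J,X\rangle/p$. Then $\|\nabla f\|=p^{-1/2}\le\frac13$, and $|f|\le1$ on $\mathcal O_p$.

At $X=aI_p+bJ$ we have $\psi=-aJ/p$. The iterates keep this form, and $\zeta=a+ib$ evolves as

$$\zeta^+=\zeta\big(1-\eta\lambda(|\zeta|^2-1)+i\eta a/p\big).$$

In $\mathcal U$ we have $\big||\zeta|^2-1\big|\le1/(2\sqrt p)$. The second factor therefore has real part at least $\frac12$, and its argument is at most $3\bar\eta/p$ in absolute value. For $k\le K$ this gives $|\arg\zeta_k|\le1$. Hence

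$$\|\psi(X_k)\|^2=\frac{a_k^2}{p}\ge\frac{\cos^2 1}{2p}\ge\frac cK .\qquad∎$$

### A.3 Proof of Proposition 3

**Sizes.** Since $\phi'\in(\pi/4,\pi/2)$ and $\sin(\phi')/m\le\sin(\phi'/m)\le\phi'/m$, the letter $\ell$ in (7) satisfies

$$\max(1,4m^2/\pi^2)\le\ell\le2m^2 .$$

The bounds on the letters and on their sum follow by induction, since $3\cdot2m^2+2m^2=2(2m)^2$.

Let $n_m$ be the length of $W(m,\phi)$, and let $\rho_m=\max_{m'\le m}(n_{m'}+1)/m'$, where $m'$ ranges over powers of two. For $m=N2^{-i}$ we have $n_{m_*}\le\rho_mm/i^2$, because either $m_*=1$ or $m_*\le m/i^2$. The identity $n_{2m}+1=2(n_m+1)+n_{m_*}$ then gives $\rho_{2m}\le\rho_m(1+\frac1{2i^2})$. Since $\rho_1=1$, we get $\rho_m\le e^{\pi^2/12}<3$. This proves item 1.

**The Chebyshev factor.** Define a polynomial of degree $m$ by

$$T_{m,\phi}(\sin^2t)=1-\frac{\sin^2(mt)}{\sin^2\phi}.$$

Its roots are $\sin^2((\phi+j\pi)/m)$ for $0\le j<m$. The smallest is $\sin^2(\phi/m)$. For $m\ge2$, the second smallest is $\sin^2((\pi-\phi)/m)$. We remove the smallest root by setting

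$$\tilde T_{m,\phi}(h)=\frac{T_{m,\phi}(h)}{1-h/\sin^2(\phi/m)} .$$

Then $\tilde T_{1,\phi}=1$. The double-angle formula gives $T_{2m,\phi}=T_{m,\phi'}T_{m,\phi/2}$, so

$$\tilde T_{2m,\phi}=T_{m,\phi'}\,\tilde T_{m,\phi/2}=\tilde T_{m,\phi'}\,(1-\ell h)\,\tilde T_{m,\phi/2}.\tag{12}$$

Since $\sin^2\phi'\ge\frac12$, we have $\|T_{m,\phi'}\|_\infty\le1$. Induction on (7) and (12) now gives

$$|P_{W(m,\phi)}|\le|\tilde T_{m,\phi}|\le1\quad\text{on }[0,1].\tag{13}$$

In particular, $|P_{W'\ell}|\le|T_{m,\phi'}|\le1$ on $[0,1]$.

A prefix of $W(2m,\phi)$ has one of the forms

$$U',\qquad (W'\ell)\,U',\qquad (W'\ell)\,W_*\,U',\tag{14}$$

where $U'$ is a prefix of $W'$, $W_*$ or $W''$ respectively. The bound on prefixes in item 2 follows by induction.

**Exchanging a root.** The next estimate is in the spirit of the exchange argument of [3, 12]. We claim that

$$\|(1-\ell h)\tilde T_{m,\phi/2}\|_\infty\le1.\tag{15}$$

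Let $x=\sin^2(\phi/(2m))$ and $y=1/\ell>x$. All roots of the polynomial in (15) are at least $y$, so its values on $[0,y]$ lie in $[0,1]$. For $y\le h\le1$, its absolute value is

$$|T_{m,\phi/2}(h)|\cdot\frac xy\cdot\frac{h-y}{h-x}\le\cot^2(\phi/2)\,\frac xy .$$

The function $\sin t/\sin(t/m)=m\prod_{j=1}^{\log_2m}\cos(t/2^j)$ is nonincreasing on $(0,\pi/2]$. Therefore

$$\frac xy\le\frac{\sin^2(\phi/2)}{\sin^2\phi'}=\tan^2(\phi/2).$$

This proves (15), and with (13) it completes item 3.

By (12) and (15), $\|(1-\ell h)\tilde T_{2m,\phi}\|_\infty\le1$. Hence $\|h\tilde T_{2m,\phi}\|_\infty\le2/\ell\le20/(2m)^2$. The case of the empty word is trivial, so item 2 is proved.

**The full word.** The letter $\ell$ at the top level of $W_N$ is

$$\ell=\frac{1}{\sin^2(2\pi/(3N))}\ge \frac{N^2}5,$$

and $1/\ell$ is the smallest root of $\tilde T_{N,\pi/3}$. For $0\le h\le1/\ell$, we thus have $0\le\tilde T_{N,\pi/3}(h)\le1-\ell h\le(1+\ell h)^{-1}$.

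The inverse of the removed root is $4\cos^2(\pi/(3N))\,\ell\ge3\ell$, and $\|T_{N,\pi/3}\|_\infty\le1$. For $1/\ell\le h\le1$, this gives $|\tilde T_{N,\pi/3}(h)|\le(3\ell h-1)^{-1}\le(1+\ell h)^{-1}$. Item 4 follows from (13). ∎

### A.4 Proof of Proposition 4

The hypotheses give $G\le sG\le4\theta$. For $\theta$ small, the first step has $z\le3G$, $d\le CG^2$ and $\eta=s$, so Proposition 1 applies. By (4) and (5), the new iterate satisfies

$$\|\Delta\|\le Cs^2G^2,\qquad \psi=(I-sH)\psi(X)+O\big((sG)^{1+\nu}\big),\qquad\|\psi\|\le CsG .$$

Each later step has $1\le\eta\le1/\mu$. Suppose that it starts with $d\le Cs^2G^2$ and $z\le CsG$, at the end of a path of length at most $CsG$ from $X$. Proposition 1 applies again and reproduces these bounds with larger constants. By (3), replacing the current Hessian by $H$ in (5) costs $O((sG)^{1+\nu})$.

There are only $r+1$ later steps, so all constants depend only on $\mu$ and $\nu$. Substituting these bounds in (5) and (6) gives item 1. Item 2 follows as well, since $Cs^2G^2\le4C\theta G\le G$ for $\theta$ small.

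On $[-1,1]$ we have $|(1-sh)D(h)|\le2^{r+2}s/\mu$. For $\theta$ small, the error in item 2 is at most $sG$. Hence

$$\Gamma+G\le(2^{r+3}/\mu+2)\,sG\le C_1\theta .$$

The last step starts at an iterate produced by the round, so it has $z\le\Gamma+G$. It also has $\eta\mu=1$, and (4) gives $\|\Delta^+\|\le d^2+2z^2/\mu^2\le3z^2/\mu^2$. ∎

### A.5 Proof of Proposition 5

We use three classical inequalities.

- **Bernstein's ellipse inequality.** If $R$ has degree at most $k$, then $|R(\zeta)|\le e^{ku}\|R\|_\infty$ for $\zeta\in\mathbb C$, where $u\ge0$ and $\cosh u=|\zeta|+|\zeta-1|$. In particular,
$$|R(\zeta)|\le e^{2k\sqrt\rho}\|R\|_\infty\quad\text{if }\operatorname{dist}(\zeta,[0,1])\le\rho.\tag{16}$$
- **Davis–Kahan [8].** Let $H,H'$ be self-adjoint and $a>b$. Let $Q$ be a spectral projector of $H$ on a subset of $[a,\infty)$, and $Q''$ a spectral projector of $H'$ on a subset of $(-\infty,b]$. Then
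$$\|QQ''\|\le\frac{\|H-H'\|}{a-b}.\tag{17}$$
- **Crouzeix–Palencia [7].** For a complex square matrix $\mathcal M$ and a polynomial $R$,
$$\|R(\mathcal M)\|_{\rm op}\le(1+\sqrt2)\max_{\|x\|=1}|R(x^*\mathcal Mx)| .$$

By (16) and the choice of $\gamma$, a polynomial of degree at most $6(r+2)m$ satisfies

$$|R|\le1.1\,\|R\|_\infty\quad\text{on }[-\gamma/m^2,1].\tag{18}$$

**Lemma (Changing the frozen Hessian).** *Let $H,H'$ be self-adjoint with norm at most $1$, and let $Q=\Pi_{2m}(H)$ and $Q'=\Pi_m(H')$. Let $R$ have degree at most $6(r+2)m$, with $R(0)=1$. If $\|v\|,\|v'\|\le V$, then*

$$\|Q(v'-R(H)v)\|\le\|Q'(v'-R(H')v)\|+C\|R\|_\infty m^2V\|H-H'\| .$$

*Proof.* The case $H=H'$ is clear, so assume $H\ne H'$. Let $A$ and $B$ be the restrictions of $H$ and $H'$ to the ranges of $Q$ and $Q'$. Set

$$\mathcal M=\begin{pmatrix}A&\tau\,Q(H-H')Q'\\0&B\end{pmatrix},\qquad\tau=\frac{\gamma}{m^2\|H-H'\|}.$$

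We have $Q(H-H')Q'=A\,QQ'-QQ'B$. A computation on monomials then shows that the upper right block of $R(\mathcal M)$ is $\tau\,Q(R(H)-R(H'))Q'$. The numerical range of $\mathcal M$ lies within distance $2\gamma/m^2$ of $[0,1]$. The Crouzeix–Palencia inequality and (16) give

$$\|Q(R(H)-R(H'))Q'\|\le C\|R\|_\infty m^2\|H-H'\| .$$

By (17), $\|Q(I-Q')\|\le\frac{4m^2}{3\gamma}\|H-H'\|$. The lemma now follows from (18), from $\|R\|_\infty\ge1$, and from the identity

$$\begin{aligned}Q(v'-R(H)v)={}&QQ'(v'-R(H')v)+Q(I-Q')v'\\&+Q(R(H')-R(H))Q'v-R(H)Q(I-Q')v.\qquad∎\end{aligned}$$

We return to the proposition, and measure all errors in units of $\beta V$. A *run* is an interval of indices $U=[u,u')\subset[0,t)$, and we name it by the word it spells. Let $R_U=\prod_{j\in U}R_j$, so that $|R_U|\le|P_U|$ on $[0,1]$. Define

$$\operatorname{err}_m(U)=\frac{\|\Pi_m(H_u)(v_{u'}-R_U(H_u)v_u)\|}{\beta V},$$

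with value $0$ for an empty run. This quantity is nonincreasing in $m$.

Suppose that $U$ spells either a prefix of $W(2m,\phi)$, or this whole word followed by one letter. It then has at most $6m$ letters, so the degree conditions above hold. Cut it into pieces $U_i=[u_i,u_{i+1})$ for $1\le i\le l$. Put $H=H_u$, $Q=\Pi_{2m}(H)$ and

$$e(U_i)=\frac{\|Q(v_{u_{i+1}}-R_{U_i}(H)v_{u_i})\|}{\beta V}.$$

Telescoping and (18) give

$$\operatorname{err}_{2m}(U)\le e(U_l)+1.1\sum_{i<l}\|P_{U_{i+1}\cdots U_l}\|_\infty\,e(U_i).\tag{19}$$

The letters of $U$ that precede a nonempty piece have sum at most $8m^2$. Hence $\|H_{u_i}-H\|\le\beta(8m^2)^\nu$, and the lemma yields

$$e(U_i)\le\operatorname{err}_m(U_i)+C\|P_{U_i}\|_\infty m^{2+2\nu}.\tag{20}$$

When the piece is the single letter $\ell\le2m^2$ of (7), at index $j$, we use a direct bound instead. We have $\|R_j(H_j)-R_j(H)\|\le C\ell\|H_j-H\|$, so the hypotheses give

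$$e(\ell)\le Cm^{2+2\nu}.\tag{21}$$

**Step 1: complete words.** We show that every run spelling $W(m,\phi)$ satisfies

$$\operatorname{err}_m(W(m,\phi))\le C'm^{2+2\nu}\tag{22}$$

for a constant $C'=C'(\mu,\nu)$. This is trivial for $m=1$.

Cut $W(2m,\phi)$ into $W',\ell,W_*,W''$. By items 2 and 3 of Proposition 3, all polynomial norms in (19) are at most $1$. The same holds in (20) for the three subwords. The induction hypothesis and (19)–(21) give

$$\operatorname{err}_{2m}(W(2m,\phi))\le(3.3\,C'+C)m^{2+2\nu}.$$

Since $3.3<4$, this is at most $C'(2m)^{2+2\nu}$ when $C'$ is large enough.

**Step 2: a complete word followed by a letter $s$.** Cut $W(2m,\phi)\,s$ into $W',\ell,W_*,(W''s)$. By Proposition 3, the factor multiplying $e(W')$ in (19) satisfies

$$\|P_{\ell W_*W''s}\|_\infty\le\|P_{\ell W''}\|_\infty\,\|P_{W_*s}\|_\infty\le1+20s/m_*^2 .$$

This is the only place where the insertion of $W_*$ is needed. The factors multiplying $e(\ell)$ and $e(W_*)$ are at most $\|P_{W''s}\|_\infty\le1+20s/m^2$. Using (19)–(22), we obtain

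$$\operatorname{err}_{2m}(W(2m,\phi)\,s)\le\operatorname{err}_m(W''s)+C(1+s/m_*^2)\,m^{2+2\nu}.$$

At the bottom of this recursion, $\operatorname{err}_1(s)\le s^{1+\nu}\le sN^{2\nu}$. For $m=N2^{-i}$ we have $m/m_*\le2i^2$. Summing over the powers of two $m<N$,

$$\sum_m\frac{m^{2+2\nu}}{m_*^2}\le4N^{2\nu}\sum_{i\ge1}i^44^{-\nu i}\le CN^{2\nu}.$$

Unrolling the recursion therefore gives

$$\operatorname{err}_m(W(m,\phi)\,s)\le C(m^2+s)N^{2\nu}.\tag{23}$$

**Step 3: prefixes.** Let $E_m$ be the largest value of $\operatorname{err}_m(U)$ over runs that spell a prefix of some $W(m',\phi)$ with $m'\le m$. Then $E_1=0$.

Cut a prefix of $W(2m,\phi)$ as in (14). The polynomial of each piece has norm at most $1$. We apply (19) and (20), and use (23) for $W'\ell$ and (22) for $W_*$. This gives

$$E_{2m}\le E_m+Cm^2N^{2\nu}.$$

Summing over the powers of two $m<N$ yields $E_N\le CN^{2+2\nu}$, which is the claim. ∎

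### A.6 Proof of Proposition 6

Condition (9) holds initially. We assume it at the start of an epoch, and prove the conclusions together with (9) for the next epoch. The bounds $\|\psi(X')\|\le G'\le\frac12$ are immediate once the iterates are known to lie in $\mathcal U$.

In this proof, the iterates of the epoch are numbered $X_0=X,\dots,X_J=X'$, and $\psi_k=\psi(X_k)$.

**Slow epochs.** Here $G>\theta$, $\eta=\theta^2/4$ and $J\eta=\frac14$. While $d\le C_0\theta^2$, Proposition 1 applies with $z\le1$, and (4) gives

$$d^+\le(1-\eta\mu/2)\,d+\eta\theta^2/2 .$$

Since $C_0\ge1/\mu$, the bound $d\le C_0\theta^2$ persists. It implies $d\le C_0\delta G\le G$. It also implies (9) for the next epoch, because $2G'\ge G>\theta$.

By (5), $\|\psi_{k+1}-\psi_k\|\le\eta(1+C\delta)\|\psi_k\|+C\eta\delta G$. Since $e^{1/4}-1<0.3$, the discrete Grönwall inequality gives

$$\|\psi_k-\psi_0\|\le0.3\|\psi_0\|+C\delta G .$$

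In particular, $\Gamma\le2G$, $z\le3G$ and $\|\psi_{k+1}-\psi_k\|\le C\theta^2G$. Summing (6) yields

$$\Phi(X')-\Phi(X)\le-\eta\sum_{k<J}\|\psi_k\|^2+C\theta^2G .$$

As $G>\theta$, we have $\theta G\le w(G)\le G^2$. Together with $\theta\le\delta$, this proves (10).

If $\|\psi_0\|\ge G/4$, then $\|\psi_k\|\ge G/6$ for all $k$. The first term is then at most $-G^2/144$, and (a) holds. Otherwise, the initial state is not unstable and $\Gamma\le G/2$, so (b) holds.

**Fast epochs: feasibility.** Each letter satisfies $s\le N^2/2$, so $s^2G\le4\theta$ by (8). Proposition 4 applies to the first round by (9). A round that is followed by another one has $\Gamma\le2G$. It therefore ends with $\|\psi\|\le2G$ and $\|\Delta\|\le27G^2/\mu^2\le4C_0G^2$. Thus Proposition 4 applies to every round, and $\|\Delta\|\le G$ throughout.

For the last round,

$$\Gamma+G\le\min(3G',C_1\theta)\le C_1\min(2G',\theta).$$

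Item 3 of Proposition 4 then gives (9) for the next epoch.

**Fast epochs: comparison with the frozen model.** Let $H=H(X_0)$, $\Pi=\Pi_N(H)$ and $P_k(h)=\prod_{i<k}(1-\eta_ih)$. We have $\|\psi_k\|\le2\bar G$ by construction, and $\|P_k\|_\infty\le1$ by Proposition 3.

The letters have sum at most $2N^2$, so the path followed during the epoch has length at most $CN^2G$. Proposition 4, (3) and (8) give

$$\sum_{k<J}\eta_k(G+\|\psi_k\|)\le CN^2G,\qquad\|H(X_k)-H\|\le C(N^2G)^\nu\le\frac{C\delta}{N^2}.\tag{24}$$

Let $\xi_k=\psi_{k+1}-(I-\eta_kH)\psi_k$. In a round with letter $s$, we have $\|\xi_k\|\le CsG(N^2G)^\nu$. Hence

$$\sum_{k<J}\|\xi_k\|\le C\delta G.\tag{25}$$

Let $Q$ be a spectral projector of $H$ on a subset of $(-\infty,0)$. The operators $I-\eta_kH$ do not decrease norms on its range, so

$$\|Q\psi_{k'}\|\ge\|Q\psi_k\|-C\delta G\qquad\text{for }k\le k'.\tag{26}$$

Now fix $k\ge1$, and suppose that $X_k$ is produced by the $t$-th round. Let $v_0,\dots,v_{t-1}$ and $H_0,\dots,H_{t-1}$ be the values of $\psi$ and $H(\cdot)$ at the starts of the first $t$ rounds, and let $v_t=\psi_k$. By Proposition 4 and (3), the hypotheses of Proposition 5 hold with $V=2\bar G$ and $\beta=CG^\nu$. With (8), we get

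$$\|\Pi(\psi_k-P_k(H)\psi_0)\|\le C\delta\bar G.\tag{27}$$

**Fast epochs: the merit function.** The errors in (6) have sum at most $C(N^2G)^{2+\nu}\le C\delta N^2G^2$. It remains to bound $\sum_k\eta_k\langle\psi_k,\psi_k+\psi_{k+1}\rangle$ from below. Write $\psi_k=a_k+b_k$ with $b_k=\Pi_-(H)\psi_k$.

For the negative part, (25) and (26) give

$$\langle b_k,b_k+b_{k+1}\rangle\ge2\|b_k\|^2-\|\psi_k\|\|\xi_k\|\ge2\|b_0\|^2-C\delta G(G+\|\psi_k\|).$$

For the nonnegative part, let $u_k=P_k(H)a_0$. Then $\|u_k\|\le G$, and $\|a_k-u_k\|\le C\delta\bar G$ by (27). The difference $\langle a_k,a_k+a_{k+1}\rangle-\langle u_k,u_k+u_{k+1}\rangle$ equals

$$\langle a_k,(a_k-u_k)+(a_{k+1}-u_{k+1})\rangle+\langle a_k-u_k,u_k+u_{k+1}\rangle .$$

Its absolute value is at most $C\delta\bar G(G+\|\psi_k\|)$. For the frozen model, the sum telescopes:

$$\Omega(h):=\sum_{k<J}\eta_kP_k(P_k+P_{k+1})=\frac{1-P_J(h)^2}{h},$$

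and this polynomial is nonnegative on $[0,1]$.

By (24), all the errors above have total size at most $C\delta N^2G\bar G$. Moreover, $N^2G\bar G\le4\theta^\alpha G^{1-\alpha}\bar G\le4w(\bar G)$. Therefore

$$\Phi(X')-\Phi(X)\le-\tfrac12\langle a_0,\Omega(H)a_0\rangle-\Big(\sum_{k<J}\eta_k\Big)\|b_0\|^2+C\delta w(\bar G).\tag{28}$$

This proves (10).

**Fast epochs: a test for instability.** Let $X_k$ be an iterate produced by the last round with $\|\psi_k\|=\Gamma$. We claim that

$$G'=\Gamma\ \text{ and }\ \|P_k(H)\Pi\psi_0\|\le0.55\,\Gamma\quad\Longrightarrow\quad(X',G')\text{ is unstable}.\tag{29}$$

Indeed, $G'=\Gamma$ implies $\bar G\le2\Gamma$. For $\theta$ small, (27) gives $\|\Pi\psi_k\|\le0.6\,\Gamma$, and so $\|(I-\Pi)\psi_k\|\ge0.8\,\Gamma$. By (26), $\|(I-\Pi)\psi_J\|\ge0.7\,\Gamma$.

Let $\Pi'_-=\Pi_-(H(X'))$. By (17) and (24), $\|(I-\Pi)(I-\Pi_-')\|\le C\delta$. Since $\|\psi_J\|\le\Gamma$, we conclude that

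$$\|\Pi'_-\psi_J\|\ge0.7\,\Gamma-C\delta\,\Gamma\ge G'/2 .$$

**Fast epochs: the four cases.** If $\Gamma>2G$, then $G'=\Gamma$, and (18) gives $\|P_k(H)\Pi\psi_0\|\le1.1\,G\le0.55\,\Gamma$. By (29), case (d) holds.

If $\Gamma\le2G$, then $G'\le2G$ and the whole word $W_N$ was used. Let $\sigma=N^2/5$ and

$$B^2=\|(I+\sigma H)^{-1}a_0\|^2+\|b_0\|^2,$$

where the inverse is taken on the nonnegative spectral subspace. By item 4 of Proposition 3, $\sum_i\eta_i\ge\sigma$, and both $|P_k|$ and $|P_J|$ are at most $(1+\sigma h)^{-1}$ on $[0,1]$. It follows that $\Omega(h)\ge2\sigma(1+\sigma h)^{-2}$ on $[0,1]$. Using (28) and (18), we obtain

$$\Phi(X')-\Phi(X)\le-\sigma B^2+C\delta w(G),\qquad\|P_k(H)\Pi\psi_0\|\le1.1\,B .$$

If $B\ge G/5$, then $\sigma B^2\ge N^2G^2/125\ge w(G)/125$, and (a) holds.

If $B<G/5$, then $\|b_0\|<G/2$, so the initial state is not unstable. When $\Gamma\le G/2$, case (b) holds. When $\Gamma>G/2$, we have $G'=\Gamma$ and $1.1\,B\le0.44\,\Gamma$, so (29) gives (c). ∎

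### A.7 Proof of Theorem 7

Let $\kappa=1/2000$. Define $\Psi(X,G)=\Phi(X)-\kappa w(G)$ if $(X,G)$ is unstable, and $\Psi(X,G)=\Phi(X)+\kappa w(G)$ otherwise. Since $\frac32\le2-\alpha\le2$, we have $w(2G)\le4w(G)$ and $w(G/2)\le2^{-3/2}w(G)$.

By Proposition 6, the change of $\Psi$ over an epoch is at most

- $(5\kappa-\frac1{150})\,w(G)$ in case (a), where also $w(\bar G)\le4w(G)$;
- $\big(C\delta-(1-2^{-3/2})\kappa\big)\,w(\bar G)$ in cases (b) and (d);
- $(C\delta-\kappa)\,w(\bar G)$ in case (c).

For $\theta$ small, each of these is at most $-\frac\kappa2w(\bar G)$.

On $\mathcal U$ we have $|\Phi-f|\le\frac18$. The segment from $X\in\mathcal U$ to its polar factor $X(X^\top X)^{-1/2}\in\mathcal S$ moves each singular value monotonically to $1$. It therefore stays in $\mathcal U$ and has length at most $\|\Delta(X)\|$. This gives $f(X)\ge f^*-\frac16$.

Since $w\le1$, it follows that $\Psi\ge f^*-\frac12$. Initially, $\Psi\le f(X_0)+\kappa$. Indexing the epochs by $e$ and summing, we get

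$$\sum_ew(\bar G_e)\le\frac2\kappa\,\mathcal D.\tag{30}$$

At the start of each epoch, we also have $f\le\Psi+\kappa+\frac18\le f(X_0)+1$.

Note that $q=2-\alpha/2$. Let $J_e$ be the number of steps in epoch $e$. A fast epoch has at most $3(r+2)N$ steps, and a slow epoch has $\theta^{-2}$ steps. In both cases $J_e\le C_\theta G_e^{-\alpha/2}$, so

$$J_eG_e^q\le C_\theta\,w(\bar G_e).\tag{31}$$

The iterates produced in epoch $e$ satisfy $\|\psi\|+\|\Delta\|\le3G_e$, except possibly the last $r+2$ iterates of a fast epoch. These satisfy $\|\psi\|+\|\Delta\|\le3\bar G_e$, and $\bar G_e^{\,q}\le\bar G_e^{\,2-\alpha}$. Each epoch thus contributes at most $C_\theta w(\bar G_e)$ to the series in the theorem. The term $k=0$ is at most $1\le\mathcal D$. The first claim now follows from (30).

The epochs that start at an index at most $K$ have total length at least $K$. By (30) and (31), the lowest of their levels satisfies $KG^q\le C_\theta\mathcal D$. At the start of that epoch, (9) gives $\|\psi\|^2\le G^2$ and $\mathcal N\le4C_0^2G^4$. This proves the second claim, after enlarging $C_\theta$. ∎

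### A.8 Proof of Theorem 8

The notation of this section is local, and $C$ denotes an absolute constant. We combine the nonconvex chain of Carmon et al. [5] with Zhou's idea [19] of slowing down each link with a quadratic path. We then embed the resulting function in $\mathcal O_p$.

**A hard function on $\mathbb R^d$.** For an integer $m\ge1$, let

$$\sigma=m^{-2/\nu},\qquad T=\lfloor m^2/\sigma^2\rfloor,\qquad d=T(m+1).$$

Index the coordinates of $z\in\mathbb R^d$ as $z_{i,j}$, with $1\le i\le T$ and $0\le j\le m$, in lexicographic order. Write $x_i=z_{i,0}$ and $u_i=z_{i,m}$, and set $u_0=1$. Let $y_{i,j}=z_{i,j}/\sqrt m$ for $j\in\{0,m\}$, and $y_{i,j}=z_{i,j}$ otherwise.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\omega=\frac\pi2+\arctan$. Define

$$g(z)=\sum_{i=1}^T\big[\chi(-u_{i-1})\omega(-x_i)-\chi(u_{i-1})\omega(x_i)\big],$$

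$$F(z)=\frac12\sum_{i=1}^T\sum_{j=0}^{m-1}(y_{i,j}-y_{i,j+1})^2+\frac{g(z)}{m^2}.$$

The Hessian of the quadratic part has norm at most $4$. The terms of $g$ involve disjoint sets of at most two coordinates. So $\nabla^2g$ is bounded and Lipschitz, hence $\nu$-Hölder, with absolute constants. Since $|g|\le\pi T$, we have $\sigma^2(F(0)-\inf F)\le2\pi$.

As $\chi(0)=\chi'(0)=0$, the function $F$ is a *zero-chain*: if the coordinates of $z$ in positions $k,\dots,d$ vanish, then those of $\nabla F(z)$ in positions $k+1,\dots,d$ vanish.

We claim that

$$u_T=0\quad\Longrightarrow\quad\|\nabla F(z)\|\ge\frac1{30m^2}.\tag{32}$$

We may assume $\|\nabla F(z)\|\le m^{-2}$. Let $i$ be the first index with $|u_i|<1$. Then $|u_{i-1}|\ge1$, so $\partial_{x_i}g=-1/(1+x_i^2)$. We also have $\partial_{u_i}g\le0$.

Put $e_j=y_{i,j}-y_{i,j+1}$. Then

$$\partial_{x_i}F=\frac{e_0}{\sqrt m}+\frac{\partial_{x_i}g}{m^2},\qquad\partial_{z_{i,j}}F=e_j-e_{j-1}\quad(0<j<m).$$

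The first identity gives $|e_0|\le2m^{-3/2}$. The second, with the Cauchy–Schwarz inequality, gives $|e_j|\le3m^{-3/2}$ for all $j<m$. Thus $|x_i-u_i|=\sqrt m\,|\sum_je_j|\le3$, and $|x_i|\le4$.

Consider the direction $(1,m^{-1/2},\dots,m^{-1/2},1)$ in block $i$. It has norm at most $\sqrt3$, and the quadratic part of $F$ is constant along it. The derivative of $F$ in this direction is

$$\frac{\partial_{x_i}g+\partial_{u_i}g}{m^2}\le-\frac1{17m^2}.$$

Since $17\sqrt3<30$, this proves (32).

**Embedding in $\mathcal O_p$.** Let $a\in(0,1]$ be an absolute constant, chosen below. For $\epsilon\le a/150$, let $m$ be the largest integer with $a\,m^{-2-2/\nu}\ge150\,\epsilon$. Then

$$d\ge\tfrac12m^{3+4/\nu}\ge c\,\epsilon^{-q}$$

for some $c=c(\nu)>0$.

Set $R=6/\epsilon$, take an even integer $l\ge36R^2$, and let $p=2dl$. For $1\le i\le2d$, let $E_i\in\operatorname{Skew}_p$ vanish outside the $i$-th diagonal block of size $l$. On that block, let it be $l^{-1/2}$ times an orthogonal skew-symmetric matrix. These matrices are orthonormal, and every $E$ in their span satisfies $\|E\|_{\rm op}\le\|E\|/\sqrt l$.

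Let $\mathcal AX=(\langle E_i,X\rangle)_{i\le2d}$, so that $\mathcal AI_p=0$. For $U\in\mathbb R^{2d\times d}$ with orthonormal columns, define

$$\varphi(X)=\sigma^2\Big[F\Big(\frac a\sigma U^\top\mathcal AX\Big)-F(0)\Big]+\frac{\|X-I_p\|^2}{R^2},\qquad f=\Theta\circ\varphi .$$

Here $\Theta$ is a fixed smooth nondecreasing function, with $\Theta(t)=t$ for $t\le2$, that is constant for $t\ge3$. We have $f(I_p)=0$ and $f\ge-2\pi$.

Since $R\ge1/a$ and $m^{-2}\sigma^{-\nu}=1$, both the norm and the $\nu$-Hölder constant of $\nabla^2\varphi$ are at most $Ca^2$. As $\varphi\ge-2\pi$, the descent lemma gives $\|\nabla\varphi\|^2\le Ca^2(\varphi+2\pi)$. Hence $\|\nabla\varphi\|\le Ca$ on $\{\varphi\le3\}$. Outside this set, all derivatives of $\Theta$ vanish at $\varphi$. Now

$$\nabla^2f=\Theta''(\varphi)\,\nabla\varphi\otimes\nabla\varphi+\Theta'(\varphi)\,\nabla^2\varphi .$$

The first term is bounded and Lipschitz with constants at most $Ca$. The factor $\Theta'(\varphi)$ is bounded and Lipschitz with absolute constants. So $f$ satisfies Assumption 1 with $M\le Ca$, and we fix $a$ such that $Ca\le\frac13$.

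Suppose that $f(X)\le1$ and that the last coordinate of $U^\top\mathcal AX$ vanishes. Then $\varphi(X)\le1$, so $\|X-I_p\|\le3R$ and

$$\nabla f(X)=E+\frac{2(X-I_p)}{R^2},$$

where $E$ lies in the span of the $E_i$. By (32), $\|E\|\ge a\sigma/(30m^2)\ge5\epsilon$. Since $\operatorname{Skew}((X-I_p)X^\top)=\operatorname{Skew}(X-I_p)$,

$$\|\psi(X)-E\|\le\|E\|_{\rm op}\|X-I_p\|+\frac6R\le\frac{\|E\|}2+\epsilon .$$

Therefore $\|\psi(X)\|\ge\frac32\epsilon>\epsilon$.

**The resisting oracle.** It remains to choose $U$, which we do as in [5]. When the method makes its $k$-th query $X_k$, with $k\le d$, choose the column $U_k$ to be a unit vector orthogonal to

$$U_1,\dots,U_{k-1},\qquad\mathcal AX_1,\dots,\mathcal AX_k .$$

This is possible in $\mathbb R^{2d}$. The coordinates of $U^\top\mathcal AX_k$ in positions $k,\dots,d$ then vanish. By the zero-chain property, $f(X_k)$ and $\nabla f(X_k)$ depend only on the columns $U_1,\dots,U_k$ already chosen. All answers are thus consistent with the final function $f$.

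For each of the first $d$ queries, the last coordinate of $U^\top\mathcal AX_k$ is zero. Each of them therefore has $f(X_k)>f(I_p)+1$ or $\|\psi(X_k)\|>\epsilon$. ∎
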